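# The Sample Complexity of Clusterability When Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The label noise transition matrix $T$ can be identified from triples of neighboring examples that share a true class (Zhu, Song & Liu, 2021). We determine how many independent triples are needed. Suppose there are $K$ classes, each with prior at least $1/(2K)$, and that the spectral norm and the absolute row sums of $T^{-1}$ are at most $1/\sigma$. For large $K$ and small $\sigma,\varepsilon$, the minimax number of triples for average row error $\varepsilon$ in $\ell_1$, up to the order of the rows, is

$$\frac{K^2}{\sigma^2\varepsilon^2\max\{\sigma,\varepsilon\}^2}+\frac{K^{3/2}}{\sigma^4\varepsilon^2},$$

up to constants and a logarithmic factor on the second term. When $\varepsilon\le\sigma$, the exact minimizer of the High-Order-Consensus (HOC) objective is optimal up to a constant. At coarser accuracy there are two further regimes. In the last one, the cost grows as $K^{3/2}$, although $T$ has about $K^2$ free entries. The lower bounds come from two families of informative noise matrices. The matching estimator, which is not computationally efficient, relies on a new $\ell_1$ covering lemma.

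## 1. Introduction

Loss correction and related methods for learning with noisy labels need the transition matrix $T$, which is traditionally estimated from anchor points (Liu & Tao, 2015; Patrini et al., 2017). Zhu et al. (2021) replaced anchor points by *2-NN label clusterability*: an example and its two nearest neighbors have the same true class. Their HOC estimator fits $T$ to the frequencies of noisy label patterns in these triples.

They prove that these frequencies determine any nonsingular and informative $T$. They also give an error bound of order $N^{-1/2}$ when $T$ has uniform off-diagonal entries and the $N$ examples contain $\Theta(N)$ disjoint triples. This leaves open the best possible dependence on the number of classes and on the severity of the noise. Both matter in a comparison with anchor points, whose error also decays as an inverse square root.

We settle this dependence up to logarithms. In the setting of Section 2.1, our contributions are as follows.

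- **Lower bounds.** Every estimator needs, up to a constant, the number of triples displayed in the abstract. The hard instances have a uniform prior and exact 2-NN label clusterability.
- **HOC is optimal at high accuracy.** Its global minimizer needs $O(K^2/(\sigma^4\varepsilon^2))$ triples. No estimator improves on this order when $\varepsilon\le\sigma$.
- **A better rate at coarse accuracy.** A new estimator improves that bound by the factor $\min\{\varepsilon^2/\sigma^2,\sqrt K\}$, up to logarithms. By our lower bounds, this is the largest possible improvement.

### 1.1 Related Works

Liu, Cheng & Zhang (2023) connect clusterability to Kruskal's theorem and characterize identifiability. Zhu, Wang & Liu (2022) adapt HOC to weaker features. De Juan et al. (2026) give finite-sample bounds under a relaxed anchor point condition, which is a different source of information.

Independent triples form a three-view mixture. Polynomial sample bounds for such mixtures follow from tensor methods (Anandkumar et al., 2014; Bhaskara et al., 2014). Auddy & Yuan (2020) give dimension-free perturbation bounds for orthogonal tensors, with optimal rates under Gaussian noise. Our analysis of HOC is a short argument of this type, modeled on Hoffman & Wielandt (1953). Tang et al. (2026) study optimal estimation of the probability tensor itself. We know of no earlier matching bounds for the components jointly in $K$, $\sigma$ and $\varepsilon$.

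The closest idea to our estimator is due to Diakonikolas & Kane (2020). They show that near-zero sets of large spaces of polynomials have small Euclidean covers, with the exponent $\sqrt K$ in degree two, and use this to reduce running times. We need a cover in $\ell_1$ that tolerates a residual of order $\varepsilon^2$ with no loss in $K$, and we prove it by a different argument. Moment matching is a standard route to mixture lower bounds (Heinrich & Kahn, 2018).

## 2. Preliminaries

### 2.1 Our Setup

**Noisy triples.** Let $t_1,\dots,t_K$ be the rows of the stochastic matrix $T$, written as column vectors, and let $p$ be the clean prior. A triple is generated by drawing a class $a\sim p$ and then three independent noisy labels from $t_a$. We observe $n$ i.i.d. triples, as in the analysis of Zhu et al. (2021).

**Consensuses.** The consensus probabilities are
$$c^{[\nu]}=\sum_a p_a\,t_a^{\otimes\nu},\qquad \nu=1,2,3,$$
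with empirical versions $\hat c^{[\nu]}$. We write $C=c^{[2]}$, and $C_l=\sum_a p_aT_{al}\,t_at_a^\top$ for the $l$-th slice of $c^{[3]}$. The HOC estimator minimizes $\sum_\nu\|\hat c^{[\nu]}-c^{[\nu]}\|_F$ over all stochastic $(T,p)$.

**Notation.** The norms $\|\cdot\|_1$ and $\|\cdot\|_F$ are entrywise, and $\operatorname{dist}$ is distance in $\|\cdot\|_1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

**Definition 1.** The class $\mathcal M(K,\sigma)$ contains the pairs $(T,p)$ such that:

1. $T$ is informative, i.e., $T_{aa}>T_{ab}$ for all $b\ne a$;
2. $\|T^{-1}\|\le1/\sigma$, and every row of $T^{-1}$ has $\ell_1$ norm at most $1/\sigma$;
3. $p_a\ge1/(2K)$ for all $a$.

For symmetric noise of rate $\eta$, the best $\sigma$ is within a factor of two of $1-\eta K/(K-1)$.

**The estimation task.** We use the error measure of Zhu et al. (2021), up to the order of the rows:
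$$d(T,T')=\min_{\pi}\frac1K\sum_a\|t_a-t'_{\pi(a)}\|_1 .$$
An estimated row reveals its own position once its error is below the margin $\min_{b\neq a}(T_{aa}-T_{ab})$. Let $n^*(K,\sigma,\varepsilon)$ be the least $n$ for which some estimator has $\mathbb E\,d(\hat T,T)\le\varepsilon$ throughout $\mathcal M(K,\sigma)$.

**Relation to clusterability.** Place the triples in $n$ tight, well-separated groups whose positions do not depend on the labels. This gives a 2-NN clusterable dataset of $N=3n$ examples whose features reveal only the grouping. Our lower bounds therefore cover estimators that see the features, unless they assume more about them.

### 2.2 Standard Facts

- **(F1) Birkhoff's theorem.** If $O$ is orthogonal, then $\sum_{a,b}O_{ab}^2h_{ab}\ge\min_\pi\sum_ah_{a\pi(a)}$ for all real $h_{ab}$.
- **(F2) Fano's inequality** (Duchi & Wainwright, 2013). Let $z$ be uniform on a finite set. If each output of an estimator succeeds for at most a fraction $\beta$ of the values of $z$, the success probability is at most $(I(z;\text{data})+\log2)/\log(1/\beta)$.
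- **(F3) Random signs** (Vershynin, 2018). At least half of all $k\times k$ sign matrices have spectral norm $O(\sqrt k)$.
- **(F4) Bonami's inequality** (O'Donnell, 2014). A polynomial $w$ of degree two in independent uniform signs has $\|w\|_{L^q}\le(q-1)\|w\|_{L^2}$ for $q\ge2$.
- **(F5) VC bounds** (Goldberg & Jerrum, 1995; Devroye & Lugosi, 2001). If each $P_\omega$ is a polynomial of degree at most four in $\theta\in\mathbb R^k$, the sets $\{\omega:P_\omega(\theta)>0\}$ have VC dimension $O(k)$. The expected uniform deviation of their empirical probabilities is $O(\sqrt{k/n})$.
- **(F6) Matrix Bernstein** (Tropp, 2012). Let $X$ be a random $K\times K$ matrix with $\|X\|$, $\|\mathbb EXX^\top\|$ and $\|\mathbb EX^\top X\|$ at most $K$. The mean of $n$ independent copies is more than $x$ from $\mathbb EX$ in spectral norm with probability at most $2K\exp(-nx^2/(2K(1+x)))$.

## 3. Getting More from High-Order Consensuses

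### 3.1 Warm-up: Two Levels of Information

Multiplying the slices $C_l$ on both sides by $C^{-1/2}$ makes them commute, and their joint eigenvalues are the rows of $T$. This whitening inverts $T$ twice, so it amplifies errors by $\sigma^{-2}$.

Some information needs only one inversion:
$$p_a\,t_at_a^\top=\sum_l(T^{-1})_{la}\,C_l. \tag{1}$$
Thus every $t_at_a^\top$ lies in the $K$-dimensional span of the slices. The outer products of vectors in an $r$-dimensional space span about $r^2/2$ dimensions. This suggests that (1) leaves each row only about $\sqrt K$ degrees of freedom, so that only $K^{3/2}$ parameters need the second inversion.

### 3.2 Covering the Rows: The General Form

The next lemma makes this count rigorous and robust to error. See Appendix B for the proof.

**Lemma 1.** Let $K\ge2$, $0<\varepsilon\le1$, and let $\mathcal S\subseteq\mathbb R^{K\times K}$ be a subspace of dimension at most $K$. There is a set $\mathcal N$ of probability vectors with $\log|\mathcal N|\lesssim\sqrt K\log^2K\,\log(2/\varepsilon)$ such that every probability vector $t$ satisfies
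$$\operatorname{dist}(t,\mathcal N)\le\varepsilon+100\sqrt{\operatorname{dist}(tt^\top,\mathcal S)}.$$

### 3.3 The Cover-and-Compare Estimator

The estimator takes $\sigma$ and $\varepsilon$ as inputs and splits the triples into two halves. Put $\lambda=\sigma^2/(2K)$, so that $C\succeq\lambda I$.

**Step 1: Pilot.** Let $\mathcal A$ consist of the subsets of $[K]^3$ on which one model tensor $c^{[3]}(T',p')$ exceeds another, over all stochastic parameters. Using the first half, choose a model tensor $c^0$ that minimizes $\max_{A\in\mathcal A}|c^0(A)-\hat c^{[3]}(A)|$. Let $C^0$ be the Frobenius projection of $\hat c^{[2]}$ onto the symmetric matrices $\succeq\lambda I$, and put $W=(C^0)^{-1/2}$.

**Step 2: Cover.** Apply Lemma 1, at accuracy $\varepsilon/10$, to the span $\mathcal S$ of the slices of $c^0$.

**Step 3: Compare.** A candidate $\theta=(f_a,x_a)_{a\in[K]}$ consists of an orthonormal basis $(f_a)$ and rows $x_a\in\mathcal N$. It predicts the whitened slices $P_l(\theta)=\sum_ax_a(l)f_af_a^\top$. For a second candidate $\theta'=(g_b,x'_b)_b$, define
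$$G_l=\sum_{a,b}\operatorname{sign}\big(x'_b(l)-x_a(l)\big)\langle f_a,g_b\rangle\,f_ag_b^\top,$$
$$\Psi(\theta,\theta')=\frac1K\sum_l\Big\langle G_l,\;W\hat C_lW-\frac{P_l(\theta)+P_l(\theta')}2\Big\rangle .$$
Here $\hat C_l$ is the symmetrized empirical slice from the second half. Output the rows of a candidate $\hat\theta$ that minimizes $\max_{\theta'}\Psi(\theta,\theta')$.

Steps 1 and 3 follow the minimum-distance and tournament principles of density estimation (Devroye & Lugosi, 2001).

## 4. Theoretical Guarantees

Throughout this section, $K\ge K_0$ and $0<\sigma,\varepsilon\le c$, where $K_0$ and $c>0$ are suitable absolute constants.

### 4.1 Lower Bounds

**Theorem 1.** Even if the prior is known to be uniform:

(a) if $\varepsilon\le\sigma\sqrt K$, then $\displaystyle n^*\gtrsim\frac{K^2}{\sigma^2\varepsilon^2\max\{\sigma,\varepsilon\}^2}$;

(b) $\displaystyle n^*\gtrsim\frac{K^{3/2}}{\sigma^4\varepsilon^2}$.

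A sketch follows the conclusions, and the full proof is in Appendix A.

**Challenges.** A large family of matrices with nearly equal consensuses must also be nonnegative, informative and well conditioned. In part (b), its rows may move by $\varepsilon\gg\sigma$. Cancellation to first order is then not enough, and the moments of the large part of each row must match exactly.

### 4.2 Sample Complexity

**Theorem 2.** On $\mathcal M(K,\sigma)$:

(a) every global minimizer of the HOC objective satisfies $\mathbb E\,d(\hat T,T)\le36K/(\sigma^2\sqrt n)$;

(b) the cover-and-compare estimator achieves $\mathbb E\,d(\hat T,T)\le\varepsilon$ with
$$n=O\Big(\frac{K^2}{\sigma^2\varepsilon^4}+\frac{K^{3/2}\log^4K\,\log(1/\varepsilon)}{\sigma^4\varepsilon^2}\Big).$$

See Appendix C for the proof. When $\varepsilon>\sigma\sqrt K$, the expression in Theorem 1(a) is smaller than the one in Theorem 1(b). The two theorems therefore combine as follows.

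**Corollary 1.** Let $n_1$ and $n_2$ be the expressions in Theorem 1(a) and (b). Then
$$n_1+n_2\;\lesssim\;n^*(K,\sigma,\varepsilon)\;\lesssim\;n_1+n_2\log^4K\,\log(1/\varepsilon).$$

| Accuracy | Order of $n^*$ | Attained by |
|---|---|---|
| $\varepsilon\le\sigma$ | $K^2/(\sigma^4\varepsilon^2)$ | HOC, up to a constant |
| $\sigma\le\varepsilon\le\sigma K^{1/4}$ | $K^2/(\sigma^2\varepsilon^4)$ | cover-and-compare, up to logarithms |
| $\varepsilon\ge\sigma K^{1/4}$ | $K^{3/2}/(\sigma^4\varepsilon^2)$ | cover-and-compare, up to logarithms |

**Remark 1 (Comparison to anchor points).** Given $N_{\rm AC}$ anchor points with known classes, split evenly, empirical frequencies have expected error at most $K/\sqrt{N_{\rm AC}}$ for every $\sigma$. At accuracy $\varepsilon\le\sigma$, matching this guarantee takes order $\sigma^{-4}$ triples per anchor point in the worst case.

## 5. Conclusions

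We have determined, up to logarithms, how far the sample complexity of estimating $T$ from clusterable triples can be improved. The results are statistical, and we do not show that either optimization problem can be solved efficiently. We also leave open the logarithmic gap, and whether HOC itself attains the better rates when $\varepsilon>\sigma$.

## Proof Sketch for Theorem 1

**Step I: Move many rows while keeping moments fixed.** For (a), we rotate two groups of rows into each other. This preserves the first two consensuses and has order $K^2$ free parameters. For (b), each row is a point in a space of dimension $r\asymp\sqrt K$, plus a private part of size $O(\sigma)$. One third of these rows move freely, giving order $Kr$ parameters.

**Step II: Repair the third order.** In (b), another third restores all cubic moments in the $r$-dimensional space. The last third cancels every term with exactly one private factor. What remains has size $O(\sigma^2\varepsilon)$.

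**Step III: Mask the remainder.** The remaining change sits on rare label patterns, where it would be easy to detect. Extra classes make these patterns common.

**Wrapping-up.** Fano's inequality bounds $n$ from below by the number of free parameters divided by the $\chi^2$-divergence of one triple.

## References

- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- Auddy, A., Yuan, M. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.
- Bhaskara, A., Charikar, M., Vijayaraghavan, A. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
- de Juan, X., Mazuelas, S., Zhu, Y., Scott, C. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- Devroye, L., Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.
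- Diakonikolas, I., Kane, D. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- Duchi, J., Wainwright, M. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv, 2013.
- Goldberg, P., Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Heinrich, P., Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- Hoffman, A., Wielandt, H. The variation of the spectrum of a normal matrix. *Duke Math. J.*, 1953.
- Kwapień, S., Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- Liu, T., Tao, D. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2015.
- Liu, Y., Cheng, H., Zhang, K. Identifiability of label noise transition matrix. *ICML*, 2023.
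- Malykhin, Y. Widths and rigidity. arXiv, 2022.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge, 2014.
- Patrini, G., Rozza, A., Menon, A., Nock, R., Qu, L. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- Raghavendra, P., Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Tang, R., Chhor, J., Klopp, O., Tsybakov, A., Zhang, A. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Zhu, Z., Song, Y., Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
- Zhu, Z., Wang, J., Liu, Y. Beyond images: Label noise transition matrix estimation for tasks with lower-quality features. *ICML*, 2022.

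# Appendix

Appendix A proves Theorem 1, Appendix B proves Lemma 1, and Appendix C proves Theorem 2. Auxiliary symbols are local to each proof.

## A. Lower Bounds

### A.1 Masking Classes and the Testing Bound

For an $i\times j$ matrix $A$, let
$$[\![A]\!]=\max\Big\{\max_a\sum_b|A_{ab}|,\ \frac ji\max_b\sum_a|A_{ab}|\Big\}.$$
This norm is submultiplicative. For square matrices it dominates both norms in Definition 1.

Each family consists of informative stochastic $m\times m$ matrices $H$, with $K/3\le m\le K/2$. We fix a doubly stochastic matrix $L$ with rows $\nu_a$ and set
$$T=\begin{pmatrix}H&0&0\\ \frac25L&\frac35I_m&0\\0&0&I_{K-2m}\end{pmatrix},\qquad p=\mathbf 1/K.$$
The middle rows are the *masking classes*. The matrix $T$ is informative, and block inversion gives
$$[\![T^{-1}]\!]\le2[\![H^{-1}]\!]+2. \tag{2}$$

Each family has a center $H^0$. Let $Q$ be the law of a triple at the center, and let $t_a,t_a^0$ be the rows of $H,H^0$. Then $c^{[3]}=Q$ outside $[m]^3$. On $[m]^3$ we have, entrywise,
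$$c^{[3]}-Q=\frac1K\sum_{a\le m}\big(t_a^{\otimes3}-(t_a^0)^{\otimes3}\big),\qquad Q\gtrsim\frac1K\sum_{a\le m}\nu_a^{\otimes3}. \tag{3}$$
We write $u$ for the uniform probability vector on $[m]$.

**Lemma 2.** Let $\mathcal Z$ contain at least half of $\{\pm1\}^D$, where $D\ge16\log(2K!)$. Suppose that $(T(z),\mathbf 1/K)\in\mathcal M(K,\sigma)$ and $\chi^2(c^{[3]}(z)\,\|\,Q)\le\chi^2$ for all $z\in\mathcal Z$. Suppose also that $\|T(z)-T(z')\|_1\ge4\varepsilon K$ whenever $z,z'$ differ in at least $D/4$ places. Then $n^*\gtrsim D/\chi^2$.

*Proof.* Say that an output $\hat T$ succeeds for $z$ if $d(\hat T,T(z))<2\varepsilon$. For a fixed output and row permutation, the successful $z$ lie in a Hamming ball of radius $D/4$. By Hoeffding's inequality, each output therefore succeeds for at most a fraction $2K!\,e^{-D/8}\le e^{-D/16}$ of $\mathcal Z$.

An estimator of risk at most $\varepsilon$ succeeds with probability at least $1/2$. The mutual information is at most $n\chi^2$, so (F2) gives $n\chi^2\ge D/32-\log2$. ∎

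Both families have $D\gtrsim K^{3/2}$, so the condition on $D$ holds for $K\ge K_0$.

### A.2 Proof for Theorem 1(a)

**Step I: The family.** Let $m$ be the largest multiple of four with $m\le K/2$. Put
$$s=22\sigma,\qquad \tau=\max\{s,1536\varepsilon\}\le\tfrac12,\qquad \rho=\frac{192\varepsilon}{\tau m},$$
so that $m\rho\le1/8$. Let $\Lambda$ be diagonal, with entries $\Lambda_a=s$ on the first half of $[m]$ and $\Lambda_a=\tau$ on the second half. The center and the masks are
$$t_a^0=u+\Lambda_a(e_a-u),\qquad \nu_a=(e_a+u)/2 .$$

Let $\mathcal Z$ be the set of $(m/4)\times(m/4)$ sign matrices from (F3), so $D=m^2/16$. For $z\in\mathcal Z$, define
$$Z=\rho\,z\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad R=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\qquad O=e^R,\qquad H=OH^0 .$$
The matrix $O$ is orthogonal and fixes the indicator vectors of both halves. Hence $H=H^0+Y$ with $Y=(O-I)\Lambda$, and
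$$H\mathbf 1=\mathbf 1,\qquad H^\top\mathbf 1=(H^0)^\top\mathbf 1,\qquad H^\top H=(H^0)^\top H^0. \tag{4}$$

**Step II: Feasibility.** Entries of $R^k$ are at most $\rho(m\rho)^{k-1}$ in absolute value. So entries of $O-I-R$ are at most $\rho/8$, and entries of $Y$ are at most $384\varepsilon/m$.

Entries of $H^0$ are at least $1/(2m)$, and each diagonal entry exceeds the rest of its row by at least $s$. Thus $H$ is nonnegative for small $\varepsilon$. It is informative because $\varepsilon\le\sigma\sqrt K$ and $K\ge K_0$.

Write $H^0=\Lambda+hu^\top$, where $h=\mathbf 1-\Lambda\mathbf 1$. Then
$$(H^0)^{-1}=\Lambda^{-1}-\frac{\Lambda^{-1}hu^\top\Lambda^{-1}}{1+u^\top\Lambda^{-1}h}.$$
The denominator is at least $1/(4s)$, so $[\![(H^0)^{-1}]\!]\le5/s$. Since $[\![O^\top]\!]\le2$, (2) gives $[\![T^{-1}]\!]\le22/s=1/\sigma$.

**Step III: Separation.** If $z,z'$ differ in at least $D/4$ places, then $\|Z-Z'\|_1\ge\rho m^2/8$. The two remainders $O-I-R$ contribute at most $\rho m^2/16$ on the upper right block. Therefore
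$$\|T(z)-T(z')\|_1\ge\tau\rho m^2/16=12\varepsilon m\ge4\varepsilon K .$$

**Step IV: Divergence.** Put $\eta=\varepsilon/\sqrt K\le s$, and let $y_a$ be the rows of $Y$. We have $\|R\|\lesssim\eta/\tau$ and $\|Y\|\lesssim\eta$. A row in the second half satisfies $\|y_a\|\le s\|R\|+\tau\|R\|^2\lesssim s\eta/\tau$. Hence, for every $a$,
$$\|y_a\|\lesssim\eta,\qquad \Lambda_a\|y_a\|\lesssim s\eta .$$

Let $\bar e_a=e_a-u$, and expand (3) around $u$. The terms of degree one and two in $t_a-u$ cancel by (4). So $K(c^{[3]}-Q)$ is a sum of seven tensors, each equal, up to the order of its factors, to one of
$$X_1=\sum_a\Lambda_a^2\,\bar e_a\otimes\bar e_a\otimes y_a,\qquad X_2=\sum_a\Lambda_a\,\bar e_a\otimes y_a\otimes y_a,\qquad X_3=\sum_ay_a^{\otimes3}.$$

Let $\|X\|_Q^2=\sum_{i,j,l\le m}X_{ijl}^2/Q_{ijl}$. By (3), $Q_{ijl}\gtrsim K^{-3}$ on $[m]^3$, and $Q_{ijl}\gtrsim K^{-2}$ when two indices agree.

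In $X_1$, expand both factors $\bar e_a$. The part with $e_a\otimes e_a$ has two equal indices and squared Frobenius norm $\sum_a\Lambda_a^4\|y_a\|^2$. Each other part has squared Frobenius norm at most $1/m$ times this. In $X_2$, replacing $e_a$ by $\bar e_a$ is an orthogonal projection of the first factor. Consequently,
$$\begin{aligned}
\|X_1\|_Q^2&\lesssim K^2\sum_a\Lambda_a^4\|y_a\|^2\lesssim K^2s^2\tau^2\varepsilon^2,\\
\|X_2\|_Q^2&\lesssim K^3\sum_a\Lambda_a^2\|y_a\|^4\lesssim K^2s^2\varepsilon^4,\\
\|X_3\|_Q^2&\lesssim K^3\sum_{a,b}\langle y_a,y_b\rangle^3\le K^3\|Y\|^2\|YY^\top\|_F^2\lesssim K^4\eta^6\le K^2s^2\varepsilon^4 .
\end{aligned}$$

**Wrapping-up.** Since $\varepsilon\le\tau$, we have $\chi^2\lesssim s^2\tau^2\varepsilon^2$. Lemma 2 gives $n^*\gtrsim K^2/(s^2\tau^2\varepsilon^2)$. ∎

### A.3 Proof for Theorem 1(b)

Let $r$ be the largest even integer with $m:=27r(r-1)\le K/2$. Put $\delta=10^4\varepsilon$ and $\rho=\delta/r$. By the choice of $c$, we may assume that $\delta$ is below any given absolute constant. Define
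$$\Omega=\{(\alpha,\beta,x,x'):\ \alpha\ne\beta\in[r],\ x,x'\in\{1,2,3\}\}.$$
Identify $[m]$ with three disjoint copies $\Omega_1,\Omega_2,\Omega_3$ of $\Omega$. An element $a=(\alpha,\beta,x,x')$ has *cell* $\{\alpha,\beta\}$ and *position* $v_a=xe_\alpha+x'e_\beta\in\mathbb R^r$.

For a monomial $g$ on $\mathbb R^r$, let $|g|$ be its number of distinct variables. If $g$ has degree at most two, then
$$0\le\sum_{a\in\Omega}g(v_a)\lesssim r^{2-|g|}. \tag{5}$$

**Step I: Interpolation weights.** For each monomial $g$ of degree at most two, there is $\ell_g:\Omega\to\mathbb R$ such that:

- $\sum_a\ell_g(a)q(v_a)$ is the coefficient of $g$ in $q$, for every polynomial $q$ of degree at most two;
- $|\ell_g(a)|\lesssim r^{|g|-2}$, and $\ell_g(a)=0$ unless the cell of $a$ contains all variables of $g$.

Indeed, fix an ordered pair $(\alpha,\beta)$ containing the variables of $g$. Interpolation on the grid $\{1,2,3\}^2$ extracts the coefficient from the nine values $q(xe_\alpha+x'e_\beta)$ with bounded weights. Now average over the $\Theta(r^{2-|g|})$ such pairs.

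**Step II: Match all cubic moments.** For each $a\in\Omega_1$, choose $z_a\in\{\pm\rho\}^r$ whose second half is the negative of its first half. This gives $D=|\Omega|r/2\asymp K^{3/2}$ free signs.

We claim that there are vectors $y_b$, $b\in\Omega_2$, with entries $O(\rho)$, for which the following holds. Put $v'_a=v_a+z_a$ on $\Omega_1$, $v'_a=v_a+y_a$ on $\Omega_2$, and $v'_a=v_a$ on $\Omega_3$. Then
$$\sum_{a\le m}P(v'_a)=\sum_{a\le m}P(v_a)\quad\text{for every polynomial $P$ of degree at most three.} \tag{6}$$

To prove this, write each monomial $P$ of degree one, two or three as $g_P(v)\,v(\gamma_P)$, with $|g_P|$ as small as possible. Let $k_P$ be the exponent of $v(\gamma_P)$ in $P$. Define
$$\Delta_P(y)=\sum_{a\in\Omega_1}\big[P(v_a+z_a)-P(v_a)\big]+\sum_{b\in\Omega_2}\big[P(v_b+y_b)-P(v_b)-\langle\nabla P(v_b),y_b\rangle\big],$$
$$\Phi(y)_b=-\sum_P\frac{\Delta_P(y)}{k_P}\,\ell_{g_P}(b)\,e_{\gamma_P}.$$
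For monomials $P,P'$, the coefficient of $g_P$ in $\partial_{\gamma_P}P'$ is $k_P$ if $P'=P$ and zero otherwise. Thus $\sum_b\langle\nabla P(v_b),\Phi(y)_b\rangle=-\Delta_P(y)$ for every $P$. Any fixed point of $\Phi$ therefore satisfies (6).

Suppose that the entries of $y$ are at most $B\rho$ in absolute value, where $B\ge1$ and $B\delta\le1$. In the expansion of $\Delta_P$, a term with $i\ge1$ perturbation factors leaves a monomial in $v_a$ with at least $|g_P|-(i-1)$ distinct variables. By (5), its sum over $\Omega_1$ is $O(r^{2-|g_P|}\rho\,\delta^{i-1})$. Over $\Omega_2$, only $i\ge2$ occurs, with an extra factor $B^i$. Hence
$$|\Delta_P(y)|\lesssim r^{2-|g_P|}\rho\,(1+B^2\delta).$$

At most six monomials $P$ contribute to a given entry of $\Phi(y)_b$. So these entries are at most $B_0\rho(1+B^2\delta)$, for an absolute constant $B_0\ge1$. Take $B=2B_0$ and $\delta\le B^{-2}$. Then $\Phi$ maps the cube of radius $B\rho$ into itself, and Brouwer's theorem proves the claim.

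**Step III: Match the mixed moments.** Let $U$ be the $m\times m$ identity matrix, except for the entries
$$U_{ba}=-\sum_{g}\ell_g(b)\big[g(v'_a)-g(v_a)\big],\qquad b\in\Omega_3,\ a\in\Omega_1\cup\Omega_2,$$
where $g$ runs over the monomials of degree at most two. Let $w_b$ be the rows of $U$. Step I, applied in each coordinate, gives
$$\sum_{b\le m}q(v'_b)\,w_b=\sum_{b\le m}q(v_b)\,e_b\quad\text{for every polynomial $q$ of degree at most two.} \tag{7}$$

In $U_{ba}$, the constant monomial contributes zero and those with $|g|=1$ contribute $O(\rho/r)$. The remaining monomial is the product of the two variables in the cell of $b$. It contributes $O(\rho)$ if the cells of $a$ and $b$ meet, and $O(\rho^2)$ otherwise. So
$$|(U-I)_{ba}|\lesssim\begin{cases}\delta/r&\text{if the cells of $a$ and $b$ meet,}\\ \delta/r^2&\text{otherwise.}\end{cases} \tag{8}$$
In particular, $[\![U-I]\!]\lesssim\delta$.

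**Step IV: Build the matrix.** Let $\mu_\gamma$ be uniform on the $2m/r$ labels whose cell contains $\gamma$, so that $\sum_\gamma\mu_\gamma=ru$. Let $\kappa=1/16$ and $s=B_1\sigma$, with the absolute constant $B_1$ fixed below. The rows of $H$ are $t_a=\xi_a+s\zeta_a$, where
$$\xi_a=u+\kappa\sum_\gamma v'_a(\gamma)(\mu_\gamma-u),\qquad \zeta_a=w_a-(\mathbf 1^\top w_a)u .$$
They sum to one. The center $H^0$ uses $v'_a=v_a$ and $U=I$. The mask of an element $a$ with cell $\{\alpha,\beta\}$ is
$$\nu_a=(e_a+\mu_\alpha+\mu_\beta+u)/4 .$$
These rows form a doubly stochastic matrix.

Put $h_a=1-\kappa\mathbf 1^\top v'_a-s\mathbf 1^\top w_a$, which is at least $1/2$ for small $s$ and $\delta$. If $b$ has cell $\{\gamma,\gamma'\}$, then
$$H_{ab}=\frac{h_a}m+\frac{\kappa r}{2m}\big(v'_a(\gamma)+v'_a(\gamma')\big)+sU_{ab}.$$
If the cells meet, the middle term is $\gtrsim1/r$ and the last is at least $-O(\delta/r)$. Otherwise both are $O(\delta/r^2)$ in absolute value. Hence $H\ge0$. The middle term is largest on the cell of $a$, and the last is strictly largest at $b=a$. Hence $H$ is informative.

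**Step V: Conditioning.** Write $H=sU+VM$. Here $M$ is $r\times m$ with rows $\mu_\gamma$, and $V$ is $m\times r$ with rows $\kappa v'_a+h_a\mathbf 1/r$. Let $V^0$ be the value of $V$ at the center, and put $\bar V=U^{-1}V$. Then
$$[\![M]\!]=1,\qquad[\![V^0]\!]\le1,\qquad[\![\bar V-V^0]\!]\lesssim\delta .$$
Averaging over the labels whose cell contains a given index gives
$$sI+MV^0=\omega I+(1-\omega)\mathbf 1\mathbf 1^\top/r,\qquad \omega=s+\kappa\Big(2-\frac2{r-1}\Big)\in[\kappa,1].$$
The inverse of this matrix has norm $[\![\cdot]\!]\le2/\kappa$. For small $\delta$, a Neumann series gives $[\![(sI+M\bar V)^{-1}]\!]\le4/\kappa$. Woodbury's identity now yields
$$H^{-1}=\frac1s\Big(I-\bar V(sI+M\bar V)^{-1}M\Big)U^{-1}.$$
So $[\![H^{-1}]\!]\lesssim1/s$, with a constant independent of $B_1$. By (2), a large enough $B_1$ puts the family in $\mathcal M(K,\sigma)$.

**Step VI: Separation.** For $a\in\Omega_1$, the vector $\eta=z_a-z'_a$ sums to zero, and
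$$t_a(z)-t_a(z')=\kappa\sum_\gamma\eta_\gamma\mu_\gamma .$$
The total of this vector over the labels whose cell contains $\gamma$ is $\kappa\eta_\gamma(r-2)/(r-1)$. Each label is counted for two values of $\gamma$, so its $\ell_1$ norm is at least $\kappa\|\eta\|_1/4$. If at least $D/4$ signs differ, then
$$\|T(z)-T(z')\|_1\ge\kappa\rho D/8=\delta m/768\ge4\varepsilon K .$$

**Wrapping-up.** Expand $\sum_a(\xi_a+s\zeta_a)^{\otimes3}$ in powers of $s$. The constant term equals its value at the center by (6), and so does the linear term by (7). By the definitions and (8), entrywise,
$$|\xi^0_a|+|\zeta^0_a|\lesssim\nu_a,\qquad|\xi_a-\xi^0_a|+|\zeta_a-\zeta^0_a|\lesssim\delta\nu_a .$$
The remaining terms therefore change by at most $O(s^2\delta)\sum_a\nu_a^{\otimes3}$. By (3), $|c^{[3]}-Q|\lesssim s^2\delta\,Q$ entrywise, so $\chi^2\lesssim\sigma^4\varepsilon^2$. Lemma 2 gives $n^*\gtrsim K^{3/2}/(\sigma^4\varepsilon^2)$. ∎

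## B. The Covering Lemma

Throughout this appendix, $c_0=10^{-4}$.

### B.1 Separated Sets at a Single Scale

**Lemma 3.** Let $\mathcal S\subseteq\mathbb R^{K\times K}$ be a subspace of dimension at most $3K$. Let $\mathcal Y$ be a subset of the unit $\ell_1$ ball of $\mathbb R^K$ with pairwise $\ell_1$ distances at least $1/2$. If $\operatorname{dist}(yy^\top,\mathcal S)\le c_0$ for all $y\in\mathcal Y$, then $\log|\mathcal Y|\lesssim\sqrt K\log^2K$.

The proof extracts $k$ independent signs from a random element of a large $\mathcal Y$. It then shows that $\mathcal S$ correlates with all their pairwise products, which forces $k^2\lesssim K\log^2K$. Step II uses the conditioning trick of Raghavendra & Tan (2012). The use of moment comparison in Step IV is in the spirit of Malykhin (2022).

**Step I: Round.** Round all coordinates toward zero to multiples of $c_0/K$. Pairwise distances remain at least $1/4$, and each coordinate takes at most $J=3K/c_0$ values. For each rounded $y$, choose $M_y\in\mathcal S$ with $\|M_y-yy^\top\|_1\le3c_0$. The entries of $M_y$ are at most $2$ in absolute value.

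**Step II: Decorrelate the magnitudes.** Choose probability vectors $q_y$ with $q_y(l)\ge|y(l)|/2+1/(2K)$. Draw $y$ uniformly from $\mathcal Y$, and then draw $o_1,o_2,\dots$ independently from $q_y$. By exchangeability,
$$I(o_{j+1};o_{j+2}\mid o_{\le j})=H(o_{j+1}\mid o_{\le j})-H(o_{j+2}\mid o_{\le j+1}),$$
where $H$ denotes entropy. These quantities sum to at most $\log K$. So for some $j=O(\log K)$ and some value of $o_{\le j}$, the conditional mutual information is at most $c_0^2/2$.

Let $\mu$ be the corresponding conditional law of $y$, and put $\pi=\mathbb E_\mu q_y$. Pinsker's inequality and Bayes' rule give
$$\|\mathbb E_\mu q_yq_y^\top-\pi\pi^\top\|_1\le c_0,\qquad \pi(l)\ge\frac1{2K},\qquad \max_y\mu(y)\le\frac{e^{O(\log^2K)}}{|\mathcal Y|}. \tag{9}$$

Let $k=\lceil B\sqrt K\log K\rceil$ for a large absolute constant $B$. We will derive a contradiction from
$$2J^k\max_y\mu(y)\le c_0/K. \tag{10}$$
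The failure of (10), together with (9), proves the lemma.

**Step III: Extract signs.** Draw $y\sim\mu$ and, independently, i.i.d. coordinates $l_1,\dots,l_k\sim\pi$. Put $x_i=y(l_i)/\pi(l_i)$, so $|x_i|\le2K$. We define signs $\phi_i$ in order. Let $\mathcal F_i$ be generated by $(l_j,y(l_j),\phi_j)_{j\le i}$.

Each $\phi_i$ will depend only on $\mathcal F_{i-1}$, $l_i$, $y(l_i)$ and fresh randomness. Hence the law of $y$ given $\mathcal F_{i-1}$ is $\mu$ conditioned on the revealed values. Call step $i$ *bad* if this law has an atom of mass above $1/2$. In that case the revealed string of values has probability below $2\max\mu$. Given the coordinates, there are at most $J^k$ strings. By (10), each step is bad with probability at most $c_0/K$.

At a bad step, let $\phi_i$ be a fresh uniform sign. At a good step, let $\bar y$ be a coordinatewise median of $y$ given $\mathcal F_{i-1}$. Two conditionally independent copies of $y$ differ with probability at least $1/2$, so
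$$\mathbb E\big[\|y-\bar y\|_1\mid\mathcal F_{i-1}\big]\ge1/16 .$$
Take the sign of $y(l_i)-\bar y(l_i)$, breaking ties at random so that it is uniform given $\mathcal F_{i-1}$ and $l_i$. The conditional mean of its product with $x_i$ equals the expectation just displayed. Replace this sign by a fresh one with a suitable $\mathcal F_{i-1}$-measurable probability. This gives $\phi_i$ with
$$\mathbb E[\phi_ix_i\mid\mathcal F_{i-1}]=\tfrac1{16}\,\mathbf 1\{\text{step $i$ is good}\}.$$

Given $\mathbf l=(l_1,\dots,l_k)$, the signs are independent and uniform. For $i<j$, conditioning first on $\mathcal F_{j-1}$ gives
$$\mathbb E[\phi_i\phi_jx_ix_j]\ge\frac1{16}\Big(\frac{1-c_0/K}{16}-2c_0\Big)\ge\frac1{256}-c_0 .$$

**Step IV: Count dimensions.** For $i<j$, put
$$m_{ij}=\frac{M_y(l_i,l_j)}{\pi(l_i)\pi(l_j)},\qquad \gamma_{ij}=\mathbb E[m_{ij}\phi_i\phi_j\mid\mathbf l],\qquad b_{ij}=\mathbb E[\,|m_{ij}|\mid\mathbf l].$$
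Since $\mathbb E|m_{ij}-x_ix_j|\le3c_0$, we have $\mathbb E\gamma_{ij}\ge1/256-4c_0$. Entrywise, $|M_y|\le|M_y-yy^\top|+4q_yq_y^\top$. So (9) gives
$$\mathbb E(b_{ij}-4)_+=\sum_{l,l'}\big(\mathbb E_\mu|M_y(l,l')|-4\pi(l)\pi(l')\big)_+\le7c_0 .$$

Now fix $\mathbf l$ and work in the conditional $L^2$ space. Each $m_{ij}$ is a fixed linear function of $M_y\in\mathcal S$, so these variables span at most $3K$ dimensions. Let $w_{ij}$ be the projection of $m_{ij}$ onto the span of the orthonormal products $\{\phi_{i'}\phi_{j'}\}_{i'<j'}$. Let $\Pi$ project onto the span of all $w_{ij}$, and put $\beta_{ij}=\|\Pi(\phi_i\phi_j)\|_{L^2}$. Then
$$\sum_{i<j}\beta_{ij}^2\le3K,\qquad \gamma_{ij}\le\|w_{ij}\|_{L^2}\,\beta_{ij}.$$

Suppose that $b_{ij}\le8$. Since $|m_{ij}|\le8K^2$, Hölder's inequality and (F4) with $q=2+\log K$ give
$$\|w_{ij}\|_{L^2}^2=\mathbb E[m_{ij}w_{ij}\mid\mathbf l]\le8K^{2/q}(q-1)\|w_{ij}\|_{L^2}.$$
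So $\|w_{ij}\|_{L^2}\lesssim\log K$. If instead $b_{ij}>8$, then $\gamma_{ij}\le b_{ij}\le2(b_{ij}-4)$. In both cases,
$$\gamma_{ij}\le2(b_{ij}-4)_++O(\log K)\,\beta_{ij}.$$

**Wrapping-up.** Average over pairs, apply Cauchy–Schwarz, and take expectations:
$$\frac1{256}-18c_0\lesssim\frac{\sqrt K\log K}{k}\le\frac1B .$$
The left side is a positive constant, so this is false for large $B$. ∎

### B.2 Proof for Lemma 1

Let $\delta_j=2^{1-j}$, and let $X_j$ be the set of probability vectors with $\operatorname{dist}(tt^\top,\mathcal S)\le c_0\delta_j^2$. These sets decrease with $j$. Any single probability vector forms a $\delta_0$-cover $\mathcal N_0$ of $X_0$.

Suppose that $\mathcal N_j$ is a $\delta_j$-cover of $X_j$. For each $v\in\mathcal N_j$, take a maximal $\delta_{j+1}$-separated subset of $\{t\in X_j:\|t-v\|_1\le\delta_j\}$. For each of its elements, the vector $y=(t-v)/\delta_j$ has $yy^\top$ within $c_0$ of
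$$\mathcal S+\{vx^\top+x'v^\top:\ x,x'\in\mathbb R^K\}.$$
This space has dimension at most $3K$, so Lemma 3 bounds the size of the subset. The union $\mathcal N_{j+1}$ of these subsets is a $\delta_{j+1}$-cover of $X_j$, and
$$|\mathcal N_{j+1}|\le|\mathcal N_j|\,e^{O(\sqrt K\log^2K)}.$$

Let $j_*=\lceil\log_2(2/\varepsilon)\rceil$ and $\mathcal N=\bigcup_{j\le j_*}\mathcal N_j$. This set has the stated size. If $t\in X_{j_*}$, then $\operatorname{dist}(t,\mathcal N)\le\varepsilon$. Otherwise, let $j$ be the first index with $t\notin X_j$. Then
$$\operatorname{dist}(t,\mathcal N_j)\le\delta_j<100\sqrt{\operatorname{dist}(tt^\top,\mathcal S)}.\qquad∎$$

## C. Upper Bounds

We use two elementary bounds. First, $\mathbb E\|\hat c^{[\nu]}-c^{[\nu]}\|_F\le n^{-1/2}$. Second, if $S\succeq0$ and $E=S-I$, comparing eigenvalues gives
$$\|E\|_F\le\|S^2-I\|_F,\qquad\|E^2\|_F\le\|S^2-I\|_F. \tag{11}$$
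Let $D_p=\operatorname{diag}(p)$ and $D_l=\operatorname{diag}(T_{1l},\dots,T_{Kl})$.

### C.1 Proof for Theorem 2(a)

Let $(T',p')$ be any stochastic pair, and let $\Delta_\nu$ be the difference between its consensuses and the true ones. Put $F=(D_p^{1/2}T)^{-1}$, so that $\|F\|^2\le1/\lambda$. Take a polar decomposition $D_{p'}^{1/2}T'F=OS$, and put $P_l=O^\top D'_lO$. Then
$$F^\top C_lF=D_l,\qquad F^\top C'_lF=SP_lS,\qquad S^2-I=F^\top\Delta_2F .$$

The matrices $P_l$ are positive semidefinite and sum to $I$. Hence $\sum_l\|P_lE\|_F^2\le\|E\|_F^2$ and $\sum_l\|EP_lE\|_F^2\le\|E^2\|_F^2$. Since $SP_lS-P_l=EP_l+P_lE+EP_lE$, (11) gives
$$\Big(\sum_l\|P_l-D_l\|_F^2\Big)^{1/2}\le\frac{\|\Delta_3\|_F+3\|\Delta_2\|_F}\lambda .$$

The sum on the left equals $\sum_{a,b}O_{ba}^2\|t'_b-t_a\|^2$. By (F1) and Cauchy–Schwarz, its square root is at least $d(T',T)$.

For an HOC minimizer, the triangle inequality gives $\sum_\nu\|\Delta_\nu\|_F\le2\sum_\nu\|\hat c^{[\nu]}-c^{[\nu]}\|_F$. Therefore $\mathbb E\,d\le18/(\lambda\sqrt n)=36K/(\sigma^2\sqrt n)$. ∎

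### C.2 Proof for Theorem 2(b)

Let each half contain $n$ triples.

**Step I: The cover is close to the true rows.** The set $\{c^0>c^{[3]}\}$ belongs to $\mathcal A$. So the choice of $c^0$ gives
$$\|c^0-c^{[3]}\|_1\le4\max_{A\in\mathcal A}|\hat c^{[3]}(A)-c^{[3]}(A)| .$$
By (F5), the expectation is $O(K/\sqrt n)$. Identity (1) and the bound on the rows of $T^{-1}$ give
$$\sum_ap_a\operatorname{dist}(t_at_a^\top,\mathcal S)\le\|c^0-c^{[3]}\|_1/\sigma .$$
Let $x_a^*\in\mathcal N$ be nearest to $t_a$, and put $R=\frac1K\sum_a\|t_a-x_a^*\|_1$. By Lemma 1, $p_a\ge1/(2K)$ and Jensen's inequality,
$$\mathbb ER\le\frac\varepsilon{10}+O\Big(\sqrt{\frac K{\sigma\sqrt n}}\Big). \tag{12}$$

**Step II: The comparison selects a good candidate.** Take a polar decomposition $D_p^{1/2}TW=OS$. Put $f_a=O^\top e_a$, $P_l=\sum_aT_{al}f_af_a^\top$ and $\theta^*=(f_a,x_a^*)_a$. Then $WC_lW=SP_lS$. The projection that defines $C^0$ does not increase the distance to $C$, so
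$$\mathbb E\|S^2-I\|_F=\mathbb E\|W(C-C^0)W\|_F\le\frac1{\lambda\sqrt n}. \tag{13}$$

From now on, $G_l$ refers to the pair $(\theta^*,\theta')$, where $\theta'=(g_b,x'_b)_b$. Direct expansion gives
$$\varrho(\theta'):=\frac1K\sum_l\langle G_l,P_l(\theta')-P_l(\theta^*)\rangle=\frac1K\sum_{a,b}\langle f_a,g_b\rangle^2\|x'_b-x^*_a\|_1 .$$
Define
$$Z=\max_{\theta'}\Big|\frac1K\sum_l\langle G_l,W\hat C_lW-P_l(\theta^*)\rangle\Big| .$$
Then $|\Psi(\theta^*,\theta')+\varrho(\theta')/2|\le Z$ for all $\theta'$.

Swapping the candidates replaces $G_l$ by $-G_l^\top$, so $\Psi$ is antisymmetric. Hence
$$\varrho(\hat\theta)/2-Z\le\Psi(\hat\theta,\theta^*)\le\max_{\theta'}\Psi(\theta^*,\theta')\le Z .$$
By (F1), $d(\hat T,T)\le4Z+R$. We bound $Z$ by splitting
$$W\hat C_lW-P_l(\theta^*)=\big(P_l-P_l(\theta^*)\big)+\big(SP_lS-P_l\big)+W(\hat C_l-C_l)W. \tag{14}$$

**Step III: The tests are bounded.** We claim that $\|G_l\|\le\Gamma:=2\lceil\log_2(2K)\rceil$. This is the triangular truncation bound of Kwapień & Pełczyński (1970), and we include the short argument.

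Rank the distinct values among the $x_a^*(l)$ and $x'_b(l)$, and write the ranks in binary. Consider the pairs $(a,b)$ with a given sign whose ranks first differ at a given bit. They contribute $\pm\sum_w\Pi_w\Pi'_w$ to $G_l$, where $w$ runs over the common prefixes. The $\Pi_w$ project onto spans of disjoint sets of the $f_a$, and the $\Pi'_w$ do the same for the $g_b$. Each such sum has norm at most one, and there are at most $\Gamma$ of them.

**Step IV: Rounding and whitening errors.** The first term of (14) contributes at most
$$\frac1K\sum_{a,b}\langle f_a,g_b\rangle^2\|t_a-x_a^*\|_1=R .$$
Since $\sum_lT_{al}=1$, the second contributes at most
$$\frac\Gamma K\sum_a\big(2\|Ef_a\|+\|Ef_a\|^2\big)\le\frac{3\Gamma}{\sqrt K}\|S^2-I\|_F,$$
by Cauchy–Schwarz and (11). By (13), its expectation is at most $6\Gamma\sqrt K/(\sigma^2\sqrt n)$.

**Step V: Sampling error.** Condition on the first half, which fixes $W$, $\mathcal N$ and $\theta^*$. The labels in a triple are exchangeable, so it suffices to treat the unsymmetrized slices. For a triple $(y_1,y_2,y_3)$, put $\psi_i=\sqrt\lambda\,We_{y_i}$, so that $\|\psi_i\|\le1$. With $\mathbb E_n$ denoting the empirical mean, the third term of (14) contributes
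$$\frac2{\sigma^2}(\mathbb E_n-\mathbb E)\,\psi_1^\top G_{y_3}\psi_2 .$$

For $x\in\mathcal N$, define the random vector
$$v_x=\sum_a\operatorname{sign}\big(x(y_3)-x_a^*(y_3)\big)\langle f_a,\psi_1\rangle f_a .$$
It has norm at most one and does not depend on the basis $(g_b)$. Moreover,
$$G_{y_3}^\top\psi_1=\sum_b\langle g_b,v_{x'_b}\rangle\,g_b. \tag{15}$$

Put $\Sigma_x=\mathbb Ev_xv_x^\top+I/K$ and $\Sigma=\mathbb E\psi_2\psi_2^\top+I/K$, and define
$$\Xi_x=(\mathbb E_n-\mathbb E)\,\Sigma_x^{-1/2}v_x\psi_2^\top\Sigma^{-1/2}.$$
The vectors $\Sigma_x^{-1/2}v_x$ and $\Sigma^{-1/2}\psi_2$ have squared norm at most $K$ and second-moment matrix at most $I$. So (F6) applies. With $\ell=\log(2K|\mathcal N|)$, a union bound and integration of the tail give
$$\mathbb E\max_{x\in\mathcal N}\|\Xi_x\|\lesssim\sqrt{K\ell/n}+K\ell/n .$$

By (15) and Step III, $\sum_bg_b^\top\Sigma_{x'_b}g_b\le\Gamma^2+1$. Also, $\sum_bg_b^\top\Sigma g_b=\operatorname{tr}\Sigma\le2$. Therefore, simultaneously for all $\theta'$,
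$$\big|(\mathbb E_n-\mathbb E)\psi_1^\top G_{y_3}\psi_2\big|=\Big|\sum_bg_b^\top\Sigma_{x'_b}^{1/2}\,\Xi_{x'_b}\,\Sigma^{1/2}g_b\Big|\le\sqrt{2(\Gamma^2+1)}\,\max_x\|\Xi_x\| .$$

**Wrapping-up.** By Lemma 1, $\ell\le\bar\ell$ for a deterministic $\bar\ell\asymp\sqrt K\log^2K\,\log(1/\varepsilon)$. Combining (12) with Steps II, IV and V gives, for $n\ge K\bar\ell$,
$$\mathbb E\,d(\hat T,T)\le\frac\varepsilon2+O\Big(\sqrt{\frac K{\sigma\sqrt n}}+\frac{\log K}{\sigma^2}\sqrt{\frac{K\bar\ell}n}\Big).$$
This is at most $\varepsilon$ at the sample size stated in Theorem 2(b). ∎
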